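# Inexact Proximal Point Algorithms in Finite Dimensions: When the Projection Step Can Be Omitted

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid projection-proximal point algorithm solves its subproblems to a fixed relative tolerance $\sigma<1$ and corrects each result by a projection. We study methods without this correction, for a maximal monotone operator on $\mathbb R^n$ that has a zero. No potential and no error bound are assumed. We prove that a sequence has finite length if its residuals decrease geometrically and each step is at most a fixed multiple of the distance needed to reach a fixed fraction of the new residual. This has three consequences. First, for $n\ge3$, $\sigma>0$ and nonincreasing regularization parameters, all bounded runs converge for every operator if and only if the parameters decrease geometrically. Boundedness is automatic if their ratio is below $\sqrt{1-\sigma^2}$. Second, for a constant parameter and errors measured relative to the step, operators of angle at most $\varphi$ tolerate every $\sigma<\cos\varphi$, and some of them tolerate no $\sigma>\cos\varphi$. Third, a Halpern-type proximal method, restarted after each fixed relative decrease of the residual, converges even if its metric changes arbitrarily at every restart, subject to a bound on the condition number. The constants in our estimates depend on $n$.

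**Keywords:** Maximal monotone operators, proximal point methods, relative errors, variable metric, finite length

**2020 Mathematics Subject Classification:** 47H05, 47J25, 65K15, 90C25

## 1. Introduction

Let $T$ be a maximal monotone operator on $\mathbb R^n$. The problem is to compute a point of

$$S:=\{x\mid 0\in T(x)\}, \tag{1.1}$$

a set which we assume throughout to be nonempty. An inexact proximal step from $x^k$, with parameter $\mu_k>0$ and error $\varepsilon^k$, produces a pair such that

$$0=v^{k+1}+\mu_k(x^{k+1}-x^k)+\varepsilon^k,\qquad v^{k+1}\in T(x^{k+1}). \tag{1.2}$$

Rockafellar's analysis [18] allows summable relative errors. Solodov and Svaiter [19] showed that a fixed relative tolerance is enough, provided the step is used only to define a hyperplane, onto which $x^k$ is then projected. They also showed, with a rotation of the plane, that the projection cannot simply be dropped. We ask when it can be. The method without it reads as follows.

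**Algorithm 1.1.** *Fix $x^0\in\mathbb R^n$ and $\sigma\in[0,1)$. At iteration $k$, select $\mu_k>0$ and compute $x^{k+1},v^{k+1}$ satisfying (1.2) with*

$$\|\varepsilon^k\|\le\sigma\max\{\|v^{k+1}\|,\ \mu_k\|x^{k+1}-x^k\|\}. \tag{1.3}$$

*Terminate if $v^{k+1}=0$.*

This algorithm includes the variable metric step $v^{k+1}=M_k(x^k-x^{k+1})$ for any symmetric positive definite matrices $M_k$ of condition number at most $\kappa$. To see this, take $\sigma=(\kappa-1)/(\kappa+1)$ and let $\mu_k$ be the midpoint of the spectrum of $M_k$.

Gárciga Otero, Iusem and Svaiter [8] showed that in infinite dimensions the iterates can diverge even when $T$ is a subdifferential. Positive results for minimization are given in [10] and, under the Kurdyka–Łojasiewicz inequality, in [2]. They depend on the decrease of an objective function. For general monotone operators, Tikhonov regularization gives approximate solutions under nonsummable errors [12], and the forward methods of [21] tolerate relative errors that shrink with the condition number of the problem. The standard variable metric theory [5, 16], which is also the basis of recent work such as [20], requires a summability condition on the changes of the metric. To our knowledge, convergence of the whole sequence has not been established for general monotone operators without a correction step, a summability condition or a regularity assumption.

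Our approach does not use the distance to the solution set as a merit function. For $t>0$ let

$$S(t):=\{x\mid \|v\|\le t\ \text{ for some } v\in T(x)\}.$$

These sets need not be convex. However, the separating hyperplane of an exact proximal step with residual $t$ nearly bounds every set $S(t')$ with $t'\ll t$. We show that this is enough to force *finite length*, that is, $\sum_k\|x^{k+1}-x^k\|<\infty$. The main result, Theorem 2.2, applies to any sequence that enters geometrically shrinking sets $S(t)$ by steps not much longer than necessary. It says nothing about the directions of the steps, and so it is insensitive to relative errors and to changes of metric.

The geometric part of the proof descends from the width argument of Manselli and Pucci [15] and its extensions to self-contracted curves [6, 7]. In particular, [6] gives finite length of exact proximal sequences for convex functions.

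We draw three conclusions. The first concerns arbitrary operators. Say that the parameters *decrease geometrically* if, for some $B\ge1$ and $\rho\in(0,1)$,

$$\mu_j\le B\rho^{j-k}\mu_k\qquad\text{for all } j\ge k. \tag{1.4}$$

Under (1.4), every bounded run of Algorithm 1.1 converges to a solution, and every run does if $\rho<\sqrt{1-\sigma^2}$ (Theorem 2.4). For $n\ge3$, $\sigma>0$ and nonincreasing parameters, (1.4) is also necessary for the first assertion to hold for all $T$ (Proposition 2.5).

The second conclusion concerns a constant parameter $\mu$ and the criterion

$$\|\varepsilon^k\|\le\sigma\mu\|x^{k+1}-x^k\|. \tag{1.5}$$

Here the answer depends on how much $T$ can rotate. Let $0\le\varphi<\pi/2$, and call a $C^1$ map $F:\mathbb R^n\to\mathbb R^n$ *$\varphi$-sectorial* if

$$|\arg z^*F'(x)z|\le\varphi\quad\text{whenever } x\in\mathbb R^n,\ z\in\mathbb C^n,\ z^*F'(x)z\neq0. \tag{1.6}$$

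We say that $T$ has *angle at most $\varphi$* if there are $\varphi$-sectorial maps $F_m$ such that every point of the graph of $T$ is the limit of a sequence $(x_m,F_m(x_m))$. This notion is related to angle-boundedness [3].

For example, $F+\partial f$ has angle at most $\varphi$ if $F$ is $\varphi$-sectorial and $f$ is closed, proper and convex: add to $F$ the gradients of mollified Moreau envelopes of $f$. An $N$-cyclically monotone $T$, with $N\ge3$, has angle at most $\pi/N$. Indeed, its mollified Yosida approximations and their Jacobians are $N$-cyclically monotone, and (1.6) is then Asplund's criterion [1].

Theorem 2.8 shows that for operators of angle at most $\varphi$ the projection is unnecessary whenever $\sigma<\cos\varphi$.

The third conclusion concerns a method whose subproblems do not become harder as the iterations proceed.

**Algorithm 1.2.** *Fix $x^0\in\mathbb R^n$, $\kappa\ge1$ and $\rho\in(0,1)$. At iteration $k$, select any symmetric positive definite $M_k$ of condition number at most $\kappa$. Starting from $u^0=x^k$, compute*

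$$y^j=(M_k+T)^{-1}M_ku^j,\qquad w^j=M_k(u^j-y^j),\qquad u^{j+1}=\frac{x^k+(j+1)(2y^j-u^j)}{j+2}.$$

*Leave this loop at $j=0$ if $k=0$, and otherwise at any $j$ with $\|w^j\|\le\rho\|v^k\|$. Set $x^{k+1}=y^j$ and $v^{k+1}=w^j$. Terminate if $v^{k+1}=0$.*

The inner loop is the Halpern iteration for the reflected resolvent [11, 13]. Restarts on residual decrease are used in [14] for linear programming, where an error bound is available. Theorem 2.10 proves convergence for every $T$, with no relation between successive metrics.

Before turning to the proofs, we show that the threshold $\cos\varphi$ cannot be raised. Let $\cos\varphi<\sigma<1$ and identify $\mathbb R^2$ with $\mathbb C$. Take $\alpha\in(0,2\varphi)$ so small that $\cos(\varphi-\alpha/2)\le\sigma$, and put

$$T(z)=2\mu\sin(\alpha/2)\sin(\varphi-\alpha/2)\,e^{\mathrm i\varphi}z,\qquad x^k=e^{-\mathrm ik\alpha}.$$

This operator is $\varphi$-sectorial. The vector $T(x^{k+1})$ is the orthogonal projection of $\mu(x^k-x^{k+1})$ onto a line making the angle $\pi/2+\alpha/2-\varphi$ with it. Hence (1.5) holds, while the iterates remain on the unit circle.

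## 2. Convergence Analysis

We use standard properties of resolvents and Yosida approximations [4]. A run that terminates has found a solution, so all runs below are assumed infinite. The first lemma is purely geometric. What matters later is that its dependence on $\delta$ is polynomial.

**Lemma 2.1.** *For every $n\ge0$ there is $p=p(n)\ge1$ with the following property. Let $x^1,\dots,x^m\in\mathbb R^n$, let $\omega,\ell_1,\dots,\ell_m\ge0$, and let $h_1,\dots,h_m$ be affine functions with $\|\nabla h_k\|\le1$. Suppose that*

$$\|x^{k+1}-x^k\|\le\ell_k,\qquad h_k(x^k)\ge0,\qquad h_k(x^j)\le\omega(\ell_k+\dots+\ell_j)\quad(j>k).$$

*Put $L=\sum_k\ell_k$ and $G=\max_{i,k}h_k(x^i)$. Then, for every $\delta\in(0,1/2]$,*

$$\sum_kh_k(x^k)\le\delta L+\delta^{-p}(G+\omega L). \tag{2.1}$$

**Proof.** Denote the left side by $A$. For an interval $I$ of indices, define $A(I)$, $L(I)$ and $G(I)$ using the indices in $I$ only. Since $h_k(x^k)\le h_k(x^{k+1})+\|x^{k+1}-x^k\|$, we have

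$$A\le\sum_{k<m}\|x^{k+1}-x^k\|+2\omega L+G. \tag{2.2}$$

This proves the lemma for $n=0$, with $p=1$.

Let $n\ge1$ and assume the lemma in dimension $n-1$, with exponent $p'$. Set $\theta=\delta/4$ and $\eta=\theta^{p'+1}/3$. If $\omega>\eta$, then (2.2) gives $A\le3\eta^{-1}(G+\omega L)$. From now on let $\omega\le\eta$.

Call $I$ *full* if some $n$ of the gradients $\nabla h_k$, $k\in I$, have a determinant of modulus at least $\eta^n$. If $I$ is not full, these gradients lie within $\eta$ of a common hyperplane through the origin. Otherwise we could choose $n$ of them in succession, each farther than $\eta$ from the span of its predecessors.

Project the points and the gradients onto that hyperplane, keeping the values $h_k(x^k)$ fixed. This changes $h_k(x^j)$ by at most $\eta\|x^j-x^k\|$. The induction hypothesis therefore gives, for $I$ not full,

$$A(I)\le\theta L(I)+\theta^{-p'}\big(G(I)+(\omega+2\eta)L(I)\big)\le2\theta L(I)+\theta^{-p'}G(I).$$

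Starting from the left, partition the indices into shortest full intervals, called blocks, and a remainder that is not full. A block without its last index is not full. So every block, and also the remainder, satisfies

$$A(I)\le2\theta L(I)+2\theta^{-p'}G(I).$$

Call a block *deep* if $G(I)>3\eta L(I)$. Any other block has $A(I)\le\delta L(I)$. Consequently

$$A\le\delta L+2\theta^{-p'}\Big(G+\sum_{I\ \mathrm{deep}}G(I)\Big). \tag{2.3}$$

For a deep block $I$, choose $k,i\in I$ with $h_k(x^i)=G(I)$, and write $y^I=x^i$. Choose also $k_1,\dots,k_n\in I$ witnessing that $I$ is full. Consider the functions

$$\psi=h_k+\sum_{r=1}^ns_rh_{k_r},\qquad 0\le s_r\le\eta/n.$$

As $h_{k_r}(y^I)\ge-L(I)$, each of them satisfies $\psi(y^I)\ge G(I)/2$. Their gradients fill a set $U_I\subset[-2,2]^n$ of volume at least $(\eta^2/n)^n$. Averaging over this cube, we find a vector $u$ such that the deep blocks $I_1<\dots<I_q$ with $u\in U_{I_s}$ satisfy

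$$\sum_{s=1}^qG(I_s)\ge\Big(\frac{\eta^2}{4n}\Big)^n\sum_{I\ \mathrm{deep}}G(I). \tag{2.4}$$

Let $\psi_s$ be the function of block $I_s$ whose gradient is $u$. The difference $\psi_{s+1}-\psi_s$ is constant. Evaluating it at $y^{I_{s+1}}$ gives

$$\psi_{s+1}-\psi_s\ge\tfrac12G(I_{s+1})-2\omega L\big([\min I_s,\max I_{s+1}]\big).$$

Each index belongs to at most two of the intervals on the right. Summing over $s$ and evaluating at $y^{I_1}$, we obtain

$$2G\ge\psi_q(y^{I_1})\ge\tfrac12\sum_{s=1}^qG(I_s)-4\omega L.$$

Together with (2.3) and (2.4), this yields

$$A\le\delta L+18\,\theta^{-p'}(4n/\eta^2)^n(G+\omega L).$$

In both cases considered, the coefficient of $G+\omega L$ is a constant times a power of $1/\delta$, both depending only on $n$. Since $\delta\le1/2$, it is at most $\delta^{-p}$ for a suitable $p=p(n)$. □

The main result follows. It does not refer to any particular algorithm.

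**Theorem 2.2.** *Let $K\ge1$ and $\rho\in(0,1)$. Suppose that the points $x^k\in\mathbb R^n$ and the numbers $t_k>0$ satisfy*

$$x^{k+1}\in S(Kt_k),\qquad t_j\le K\rho^{j-k}t_k\quad(j\ge k\ge0),$$

*and put $d_k=\operatorname{dist}(x^k,S(t_k))$.*

(i) *If $\|x^{k+1}-x^k\|\le K(d_k+d_{k+1})$ for all $k$, then $\sum_kd_k<\infty$. Hence $\{x^k\}$ has finite length and converges to a point of $S$.*

(ii) *If $\|x^{k+1}-x^k\|\le Kd_k$ for all $k$, then $\sum_kd_k\le C\operatorname{dist}(x^0,S)$, where $C$ depends only on $n$, $K$ and $\rho$.*

**Proof.** We first attach a hyperplane to each iterate. If $x^k\in S(t_k)$, put $h_k=0$ and $a_k=0$.

Otherwise consider the Yosida approximation $T_\lambda(x^k)$. Its norm is continuous in $\lambda$ and tends to zero as $\lambda\to\infty$. It exceeds $t_k$ for some $\lambda$, because the graph of $T$ is closed. So we can choose $\lambda$ with $\|T_\lambda(x^k)\|=t_k$. Put

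$$z^k=(I+\lambda T)^{-1}x^k,\qquad a_k=\|x^k-z^k\|,\qquad h_k(y)=\langle x^k-z^k,y-z^k\rangle/a_k.$$

Then $t_k\nabla h_k\in T(z^k)$. By monotonicity, $h_k(y)\le(t/t_k)\|y-z^k\|$ for $y\in S(t)$.

In either case $h_k(x^k)=a_k\ge d_k$, and $h_k\le0$ on $S$. Moreover $\|x^{k+1}-x^k\|\le K(a_k+a_{k+1})$. Using $x^j\in S(Kt_{j-1})$, we find

$$h_k(x^j)\le K_1\rho^{j-k}(a_k+\dots+a_j)\quad(j>k),\qquad K_1:=2K^3/\rho. \tag{2.5}$$

Next fix $m$, and let $A_m=\sum_{k\le m}a_k$ and $G_m=\max_{i,k\le m}h_k(x^i)$. For an integer $N\ge1$, apply Lemma 2.1 to each residue class of the indices $0,\dots,m$ modulo $N$, with

$$\ell_k=K\sum_{i=k}^{k+N-1}(a_i+a_{i+1}),\qquad\omega=K_1\rho^N.$$

Terms $a_i$ with $i>m$ are read as zero here. Each class has $L\le2KA_m$. Adding the resulting inequalities gives

$$A_m\le N\big(2K\delta A_m+\delta^{-p}(G_m+2KK_1\rho^NA_m)\big).$$

Take $\delta=1/(8KN)$, and choose $N$ so large that $2KK_1N(8KN)^p\rho^N\le1/4$. This is possible because $\rho^N$ decays faster than any power of $N$. It follows that

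$$G_m\ge\gamma A_m\quad\text{for all } m, \tag{2.6}$$

where $\gamma>0$ depends only on $n$, $K$ and $\rho$.

It remains to bound $A_m$. Translate so that the solution nearest to $x^0$ is the origin. Put $D=\|x^0\|$ and $R_m=D+2KA_m$, so that $\|x^i\|\le R_m$ for $i\le m$. Let $\beta=\gamma/(4K)$.

Whenever $R_m\ge2D$ and $R_m>0$, inequality (2.6) provides $i(m),k(m)\le m$ with $h_{k(m)}(x^{i(m)})\ge\beta R_m$. Define

$$u_m=x^{i(m)}/R_m,\qquad g_m=\nabla h_{k(m)}.$$

Both vectors lie in the unit ball. For $k\le m$ we have $0\le-h_k(0)\le\|x^k\|\le R_m$. Hence $\langle g_m,u_m\rangle\ge\beta$, and in particular $\|x^{i(m)}\|\ge\beta R_m$. If $m'>m$ and $i(m')>m$, then (2.5) gives

$$\langle g_m,u_{m'}\rangle\le K_1\rho^{\,i(m')-m}+R_m/R_{m'}. \tag{2.7}$$

Thus $\|u_m-u_{m'}\|\ge\beta/2$ as soon as the right side of (2.7) is at most $\beta/2$. The unit ball contains at most some number $P=P(n,\beta)$ of points that are pairwise this far apart.

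If $R_m\to\infty$, then $i(m)\to\infty$, and (2.7) produces infinitely many such points. Therefore $\sum_ka_k<\infty$. The limit of $\{x^k\}$ lies in $S$, since $t_k\to0$ and the graph of $T$ is closed. This proves (i).

For (ii) we may assume $D>0$, as otherwise the sequence is constant. Put $R_{-1}=D$. Now $a_k\le\|x^k\|\le R_{k-1}$, so $R_k\le QR_{k-1}$ with $Q=1+2K$. If $R_{m'}\ge\Lambda R_m$ and $\beta\Lambda>1$, then $R_{i(m')}\ge\beta\Lambda R_m$, and hence

$$i(m')-m\ge\log(\beta\Lambda)/\log Q.$$

Fix $\Lambda=\Lambda(n,K,\rho)$ so large that this makes the right side of (2.7) at most $\beta/2$.

Let $m_s$ be the first index with $R_{m_s}\ge2D(Q\Lambda)^s$, if there is one. Then $R_{m_{s+1}}\ge\Lambda R_{m_s}$. If $m_0,\dots,m_P$ all existed, we would have $P+1$ separated points. So $R_m<2D(Q\Lambda)^P$ for every $m$, which proves (ii). □

We now apply the theorem to Algorithm 1.1. From here on,

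$$\ell_k:=\|x^{k+1}-x^k\|,\qquad c:=\sqrt{1-\sigma^2}.$$

**Lemma 2.3.** *Every step of Algorithm 1.1 satisfies*

$$(1-\sigma)\mu_k\ell_k\le\|v^{k+1}\|\le\mu_k\ell_k/(1-\sigma), \tag{2.8}$$

$$\ell_k\le(3/c)\operatorname{dist}\big(x^k,S(c\|v^{k+1}\|/2)\big), \tag{2.9}$$

*and $c\|x^{k+1}-\bar x\|\le\|x^k-\bar x\|$ for all $\bar x\in S$.*

**Proof.** The triangle inequality gives (2.8). Squaring (1.3) and using the arithmetic-geometric mean inequality, we see that $e=v^{k+1}/\|v^{k+1}\|$ satisfies

$$\langle e,x^k-x^{k+1}\rangle\ge c\ell_k.$$

Let $z\in S(c\|v^{k+1}\|/2)$. Monotonicity gives $\langle e,x^{k+1}-z\rangle\ge-(c/2)\|x^{k+1}-z\|$. Therefore

$$\|x^k-z\|\ge\langle e,x^k-z\rangle\ge c\ell_k-(c/2)\big(\ell_k+\|x^k-z\|\big),$$

which implies (2.9).

Finally, let $r=\|x^{k+1}-\bar x\|$. We have $\langle e,x^{k+1}-\bar x\rangle\ge0$, and the component of $x^k-x^{k+1}$ orthogonal to $e$ has norm at most $\sigma\ell_k$. Hence

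$$\|x^k-\bar x\|^2\ge r^2-2\sigma r\ell_k+\ell_k^2\ge c^2r^2.$$

□

**Theorem 2.4.** *A run of Algorithm 1.1 has finite length and converges to a point of $S$ in each of the following cases.*

(i) *For some $\rho\in(0,1)$, $\|v^{k+1}\|\le\rho\|v^k\|$ for all $k\ge1$. The length is then at most $C(n,\sigma,\rho)\operatorname{dist}(x^0,S)$.*

(ii) *Condition (1.4) holds and the run is bounded.*

(iii) *Condition (1.4) holds with $\rho<\sqrt{1-\sigma^2}$.*

**Proof.** By (2.9), case (i) is Theorem 2.2 with $t_k=c\|v^{k+1}\|/2$ and $K=3/c$.

In case (ii) the $\ell_k$ are bounded. In case (iii), Lemma 2.3 gives $\ell_k=O(c^{-k})$. So in both cases there is $\tau\in(1,1/\rho)$ with $\tau^{-k}\ell_k\to0$.

Let $k_0<k_1<\cdots$ be the indices $k$ such that $\tau^{-k}\ell_k\ge\tau^{-j}\ell_j$ for all $j>k$. There are infinitely many of them. For $k_m<i<k_{m+1}$, the maximum of $\tau^{-j}\ell_j$ over $j\ge i$ is attained at $k_{m+1}$. Thus

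$$\sum_{k_m\le i<k_{m+1}}\ell_i\le\ell_{k_m}+\frac{\ell_{k_{m+1}}}{\tau-1}. \tag{2.10}$$

By (1.4) and (2.8),

$$\|v^{j+1}\|\le B(1-\sigma)^{-2}(\rho\tau)^{j-k_m}\|v^{k_m+1}\|\qquad(j\ge k_m).$$

These estimates and (2.9) show that Theorem 2.2(i) applies to the subsequence $\{x^{k_m}\}$, with $t_m=c\|v^{k_m+1}\|/2$, ratio $\rho\tau$ and a large enough $K$. It follows from (2.9) that $\sum_m\ell_{k_m}<\infty$, and then from (2.10) that $\sum_k\ell_k<\infty$. The limit of the run is that of the subsequence, so it lies in $S$. □

The test in case (i) can always be met by taking $\mu_k$ small enough, in view of (2.8) and (2.9). The next result shows that (1.4) cannot be weakened.

**Proposition 2.5.** *Let $\sigma\in(0,1)$, and let $\{\mu_k\}$ be a nonincreasing positive sequence that does not decrease geometrically. Then for some maximal monotone operator on $\mathbb R^3$ having a zero, Algorithm 1.1 has a bounded run with these parameters that does not converge.*

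**Proof.** It is enough to find an operator $T_0$ on $\mathbb C$ and a bounded run $\{z^k\}$ of infinite length with $|\varepsilon^k|\le(\sigma/2)\mu_k|z^{k+1}-z^k|$. Indeed, put $T(z,s)=T_0(z)\times\{0\}$ and

$$s_{k+1}=s_k\pm(\sigma/2)|z^{k+1}-z^k|.$$

Then $(z^k,s_k)$ satisfies (1.3) for every choice of signs. The signs can be chosen so that $s_k$ stays bounded and crosses $[0,1]$ infinitely often.

Let $\delta=\sigma/20$. Suppose that on the circle $|z|=r$ a rotation-equivariant selection $F$ of $T_0$ makes an angle at most $8\delta$ with $\mathrm iz$, and that $0<|F|\le2\delta\mu_kr$. Choose $\alpha\in(0,4\delta]$ with $2\mu_kr\sin(\alpha/2)=|F|$, and put $z^{k+1}=e^{-\mathrm i\alpha}z^k$. The vectors $F(z^{k+1})$ and $\mu_k(z^k-z^{k+1})$ have equal norms and make an angle at most $10\delta$. So this *circular step* meets the required tolerance. Its length is $|F|/\mu_k$.

If $\inf\mu_k>0$, take $T_0(z)=\mathrm iwz$ with $w>0$ small, and use circular steps throughout.

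Suppose now that $\mu_k\to0$. Let $r_m=\delta^{2m}$. Define $F_m(z)=0$ for $|z|\le r_{m+1}$, and otherwise

$$F_m(z)=\big(\delta(r_m+|z|)+\mathrm i(|z|-r_{m+1})\big)z/|z|.$$

For a field $(a(r)+\mathrm ib(r))z/r$ with $r=|z|$ and $a,a'\ge0$, the symmetric part of the Jacobian is positive semidefinite when

$$4a'a/r\ge(b'-b/r)^2. \tag{2.11}$$

The field $F_m$ satisfies (2.11) for $r>r_{m+1}$, since $4\delta^2r_m/r\ge r_{m+1}^2/r^2$. Its jump across $r=r_{m+1}$ is a positive multiple of the outer normal. Hence $F_m$ is monotone.

Since (1.4) fails, $\{\mu_k\}$ has arbitrarily long and arbitrarily late stretches on which it drops by a factor less than $2$. We can therefore choose, in succession, indices $k_0<k_0'<k_1<k_1'<\cdots$ and weights $w_m=\delta\mu_{k_m'}/4$ such that

$$k_m'-k_m\ge1/r_m,\qquad\mu_{k_m'}>\mu_{k_m}/2,$$

$$w_{m+1}\le w_m/2,\qquad k_{m+1}\ge k_m'+2+\mu_0/(\delta w_m).$$

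Let $T_0$ be a maximal monotone extension of $F=\sum_mw_mF_m$. Then $0\in T_0(0)$.

On the disc $|z|\le r_m$ we have $|F|\le4w_mr_m$. On the ring $r_m/2\le|z|\le r_m$ we have $|F|\ge w_mr_m/4$, and $F$ makes an angle at most $8\delta$ with $\mathrm iz$. Circular steps in this ring are thus allowed for all $k\le k_m'$. Those with $k_m\le k<k_m'$ have total length at least $\delta/32$.

Start at $z^0=1$. Once in ring $m$, take circular steps until time $k_m'$. Then take exact proximal steps until $|z^k|\le r_{m+1}$.

By monotonicity, outside the disc of radius $r_{m+1}$ every value of $T_0$ has radial component at least $\delta w_mr_m$. Each exact step ending outside that disc therefore reduces the modulus by at least $\delta w_mr_m/\mu_0$. So the disc is reached before time $k_{m+1}$.

In the interior of that disc, monotonicity bounds the values of $T_0$ by $4w_{m+1}r_{m+1}$. A step ending there has length at most $\delta r_{m+1}$. Hence the point of arrival lies in ring $m+1$, and the construction continues. The resulting run is bounded and has infinite length. □

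**Remark 2.6.** Some restriction on $\rho$ is needed in Theorem 2.4(iii). Let $\delta=\sigma/2>0$. By (2.11), the map $T(z)=(\delta+\mathrm i)|z|^{-\delta}z$, with $T(0)=0$, is monotone. Put $\zeta=(1+\mathrm i\delta e^{\mathrm i\delta})^{-1}$, so that $|\zeta|>1$. The unbounded sequence $x^k=\zeta^k$ satisfies (1.3) with the geometrically decreasing parameters $\mu_k=\delta^{-1}|\delta+\mathrm i|\,|\zeta|^{-\delta(k+1)}$.

Finite dimension is needed as well. In $\ell^2$, take $Te_j=2^{-j}e_j$, $\mu_k=2^{-k}$ and $x^0=(1/(j+1))_{j\ge0}$. The $k$-th exact step moves coordinate $k$ by at least $1/(2e(k+1))$, so the run has infinite length. Adding one coordinate, as in Proposition 2.5, gives a bounded inexact run with no weak limit.

We turn to constant parameters. The next lemma replaces the objective function of the convex case. For $\varphi=0$ it is cyclic monotonicity [17]. Its proof tests the operator against a phase-shifted copy of the steps, in the spirit of the multipliers of Zames and Falb [22].

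**Lemma 2.7.** *Let $T$ have angle at most $\varphi$, and let $v^k\in T(x^k)$ for $k\in\mathbb Z/N\mathbb Z$. Then*

$$\sum_k\langle v^k,x^{k-1}-x^k\rangle\le\sin\varphi\,\Big(\sum_k\|v^k\|^2\Big)^{1/2}\Big(\sum_k\|x^{k-1}-x^k\|^2\Big)^{1/2}. \tag{2.12}$$

**Proof.** By approximation, we may assume that $\varphi>0$ and that $T=F$ is a $\varphi$-sectorial $C^1$ map. Put $q=\varphi/\pi$ and

$$W(u)=|\sin u|^{q-1}(\cos u)^{-q},\qquad I_j=\int_0^{\pi/2}W(u)e^{\mathrm i(2j/N-1)u}\,du\quad(0<j<N).$$

Then $I_{N-j}=\overline{I_j}$, and

$$\operatorname{Re}I_j\ge\int_0^{\pi/2}\tan^{q-1}u\,du=\frac{\pi}{2\sin(\varphi/2)},\qquad|\operatorname{Im}I_j|\le\int_0^{\pi/2}\tan^qu\,du=\frac{\pi}{2\cos(\varphi/2)}.$$

So $I_j\ne0$ and $|\arg I_j|\le\varphi/2$.

The vectors $\Delta^k=x^k-x^{k-1}$ sum to zero. Their discrete Fourier expansion therefore determines $c_j\in\mathbb C^n$, with $c_{N-j}=\overline{c_j}$, such that

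$$\Delta^k=\sin\varphi\sum_{j=1}^{N-1}c_j\overline{I_j}\,e^{2\pi\mathrm ijk/N}.$$

Define the real vectors

$$b^k=\sin\varphi\sum_{j=1}^{N-1}c_jI_j\,e^{2\pi\mathrm ijk/N}.$$

By Parseval's identity, in the space $(\mathbb R^n)^N$ we have $\|b\|=\|\Delta\|$ and $\langle b,\Delta\rangle\ge\cos\varphi\,\|\Delta\|^2$. Thus $\Delta$ is within $\sin\varphi\,\|\Delta\|$ of a nonnegative multiple of $b$. It suffices to prove that $\langle v,b\rangle\ge0$.

Let $\Psi$ be holomorphic in the unit disc, with

$$\Psi'(\zeta)=N(1-\zeta^N)^{q-1}(1+\zeta^N)^{-q}\sum_{j=1}^{N-1}c_j\zeta^{j-1}.$$

The boundary singularities are integrable, and $|1-r\xi|\ge|1-\xi|/2$ for $|\xi|=1$ and $0\le r\le1$. Hence, as $r\to1$, the restrictions of $\Psi$ to the circles $|\zeta|=r$ converge uniformly, and their derivatives converge in $L^1$.

Parametrize the $k$-th boundary arc by $\zeta=\exp(2\mathrm i(\pi k+u)/N)$, $|u|<\pi/2$. The vector

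$$p_k(u)=\sum_jc_je^{2\pi\mathrm ijk/N}e^{\mathrm i(2j/N-1)u}$$

is real. Since $1+\zeta^N=2\cos u\,e^{\mathrm iu}$ and $1-\zeta^N=2|\sin u|e^{\mathrm i(u-\operatorname{sgn}(u)\pi/2)}$, we get

$$d\Psi=e^{\mathrm i\varphi/2}Wp_k\,du\quad(u<0),\qquad d\Psi=-e^{-\mathrm i\varphi/2}Wp_k\,du\quad(u>0).$$

Put $X=\operatorname{Im}(e^{\mathrm i\varphi/2}\Psi)$ and $Z=\operatorname{Im}(e^{-\mathrm i\varphi/2}\Psi)$. On the half-arc $u<0$, the function $Z$ is constant and $X$ changes by $\Delta^k$. On the half-arc $u>0$, the function $X$ is constant and $Z$ changes by $b^k$. After adding a constant to $X$, its value on this second half-arc is $x^k$. Consequently

$$\langle v,b\rangle=\oint\langle F(X),dZ\rangle.$$

Write $\zeta=s+\mathrm it$ and $z=e^{\mathrm i\varphi/2}\Psi'(\zeta)$. On a circle of radius $r<1$, Green's formula turns this line integral into the area integral of

$$\langle F'(X)X_s,Z_t\rangle-\langle F'(X)X_t,Z_s\rangle=\sin\varphi\,\operatorname{Re}\big(z^*F'(X)z\big)+\cos\varphi\,\operatorname{Im}\big(z^*F'(X)z\big).$$

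This expression is nonnegative by (1.6). Letting $r\to1$ completes the proof. □

**Theorem 2.8.** *Let $T$ have angle at most $\varphi<\pi/2$, and let $\sigma<\cos\varphi$. Every run of Algorithm 1.1 with $\mu_k\equiv\mu$ that satisfies (1.5) converges to a point of $S$. Its length is at most $C(n,\sigma,\varphi)\operatorname{dist}(x^0,S)$.*

**Proof.** Replacing $T$ by $T/\mu$, assume that $\mu=1$. Define the *cost* of a step from $x$ to a pair $(y,w)$ in the graph of $T$ as $\|w-(x-y)\|^2$. By (2.12), the total cost of any cycle is at least $\cos^2\varphi$ times the sum of its squared step lengths. A step satisfying (1.5) costs at most $\sigma^2$ times its squared length. Put $\vartheta=\cos^2\varphi-\sigma^2>0$.

We need a way to close cycles. Two pairs $(x,v)$ and $(x',v')$ in the graph, with $\|v\|,\|v'\|\le t$, can be joined in $N$ steps of total cost at most

$$50Nt^2+8\|x-x'\|^2/N. \tag{2.13}$$

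To see this, divide the segment from $x+Nv$ to $x'+Nv'$ into $N$ equal parts, and apply $(I+NT)^{-1}$ and $T_N$ to the division points. If $R$ is the length of the segment, the steps have length at most $R/N$, and the residuals have norm at most $t+R/N$. Since $R\le\|x-x'\|+2Nt$, the bound (2.13) follows.

Fix $1\le k<m$, and put $r=\|v^k\|$ and $E=\sum_{k\le i<m}\ell_i^2$. We claim that, for $0<t\le r$ and $z\in S(t)$,

$$E\le C_1\big(r^2+r\|x^k-z\|+t\|x^m-z\|\big), \tag{2.14}$$

where $C_1$ depends only on $\vartheta$.

Choose $w\in T(z)$ with $\|w\|\le t$. Let $N=\lfloor\|x^m-z\|/t\rfloor+1$ and $N'=\lceil50/\vartheta\rceil N$. From $x^m$ take $N'$ exact proximal steps. Denote their endpoint by $(x',v')$ and the sum of their squared lengths by $E'$. The resolvent is nonexpansive and maps $z+w$ to $z$, so

$$N'\|v'\|^2\le E',\qquad\|x'-z\|\le\|x^m-z\|+N't.$$

Join $(x',v')$ to $(z,w)$ in $N$ steps. By (2.13), the cost is at most

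$$50N(E'/N'+t^2)+16\big(\|x^m-z\|^2+N'^2t^2\big)/N\le\vartheta E'+C'\big(t^2+t\|x^m-z\|\big),$$

with $C'$ depending only on $\vartheta$. Then join $(z,w)$ to $(x^k,v^k)$ in $\lfloor\|x^k-z\|/r\rfloor+1$ steps, at a cost of at most $50r^2+58r\|x^k-z\|$.

We have formed a cycle, so these two costs add up to at least $\vartheta(E+E')$. The term $\vartheta E'$ cancels, and (2.14) is proved.

Taking $z\in S$ and letting $t\to0$ in (2.14), we find that $\sum_i\ell_i^2<\infty$. Hence $v^i\to0$. We can therefore divide the run into stages. The first stage is the step from $x^0$ to $x^1$. A later stage, starting at $x^k$, ends at the first $x^m$ with $\|v^m\|\le\|v^k\|/2$.

Let $\gamma=\min\{c/2,1/(8C_1)\}$. For a stage from $x^k$ to $x^m$, of total length $L$, put

$$t=\gamma\|v^m\|,\qquad d=\operatorname{dist}(x^k,S(t)).$$

We show that $L\le Kd$, with $K$ depending only on $\sigma$ and $\varphi$. For a stage of one step this follows from (2.9).

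In a longer stage, every step but the last has $\ell_i\ge\|v^{i+1}\|/2>r/4$, where $r=\|v^k\|$. The last one satisfies $\ell_{m-1}\le r+\ell_{m-1}^2/r$. Thus $L\le r+4E/r$. Insert (2.14), and use $\|x^m-z\|\le L+\|x^k-z\|$ and $4C_1t/r\le1/2$. This gives $L\le C_2(r+d)$, with $C_2$ depending only on $C_1$. Since $\|v^{k+1}\|>\|v^m\|$, inequality (2.9) yields $r<4\ell_k\le12d/c$. So $L\le Kd$ here too.

After increasing $K$ to at least $1/\gamma$, Theorem 2.2 applies to the starting points of the stages, with $\rho=1/2$. It bounds the sum of the distances $d$, and hence the length of the whole run. □

**Remark 2.9.** The criterion $\|\varepsilon^k\|\le\sigma\|v^{k+1}\|$ is (1.5) with $\mu$ replaced by $\mu/(1-\sigma^2)$, so it has the same threshold. Theorem 2.8 is also of interest for $\sigma=0$. It shows, for instance, that the exact method with a constant parameter has finite length for every maximal monotone operator on $\mathbb R^n$ that has a zero and is 3-cyclically monotone.

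Our last result concerns Algorithm 1.2.

**Theorem 2.10.** *The inner loop of Algorithm 1.2 can always be left after finitely many steps. Every run converges to a point of $S$, and its length is at most $C(n,\kappa,\rho)\operatorname{dist}(x^0,S)$.*

*Suppose in addition that $\|M_k\|\le\bar\mu$ and that each loop is left as early as possible. Then a residual $\|v^k\|\le\varepsilon$ is reached after at most*

$$1+C'(n,\kappa,\rho)\,\bar\mu\operatorname{dist}(x^0,S)/\varepsilon$$

*resolvent evaluations.*

**Proof.** Fix $k$, and write $x=x^k$, $M=M_k$, $g^j=u^j-y^j$ and $e^j=x-y^j$. Then $w^j=Mg^j\in T(y^j)$.

We first recall the basic estimate for the Halpern iteration [11, 13]. The recursion reads $(j+2)(e^{j+1}-g^{j+1})=(j+1)(e^j+g^j)$. Consequently the quantities

$$V_j=(j+1)\langle g^j,e^j-(j+1)g^j\rangle_M$$

satisfy $V_0=0$ and

$$V_{j+1}-V_j=(j+1)(j+2)\langle g^{j+1}-g^j,y^{j+1}-y^j\rangle_M\ge0.$$

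It follows that

$$(j+1)\|g^j\|_M\le\|x-y^j\|_M. \tag{2.15}$$

Let $w\in T(z)$ and $q=M^{-1}w$. The resolvent maps $z+q$ to $z$, and the reflected resolvent maps it to $z-q$. Both maps are nonexpansive in the $M$-norm. By induction,

$$\|u^j-z-q\|_M\le\|x-z-q\|_M+j\|q\|_M.$$

Therefore

$$\|x-y^j\|_M\le2\|x-z\|_M+(j+1)\|q\|_M. \tag{2.16}$$

For $z\in S$ and $w=0$, inequalities (2.15) and (2.16) give

$$\|w^j\|\le2\|M\|\operatorname{dist}(x,S)/(j+1). \tag{2.17}$$

So the loop can be left.

If $\|w\|\le\|w^j\|/(2\sqrt\kappa)$, then $\|q\|_M\le\|g^j\|_M/2$. In that case (2.15) and (2.16) give $\|x-y^j\|_M\le4\|x-z\|_M$. We conclude that

$$\|x^{k+1}-x^k\|\le4\sqrt\kappa\,\operatorname{dist}\big(x^k,S(t_k)\big),\qquad t_k=\|v^{k+1}\|/(2\sqrt\kappa).$$

Theorem 2.2, with $K=4\sqrt\kappa$, yields convergence and the bound on the length.

In particular, $\operatorname{dist}(x^k,S)\le(C+1)D$, where $D=\operatorname{dist}(x^0,S)$. By (2.17), $\|v^k\|\le\|v^1\|\le2\bar\mu D$, and iteration $k\ge1$ uses at most $4(C+1)\bar\mu D/(\rho\|v^k\|)$ evaluations. The sum of $1/\|v^k\|$ over those $k$ with $\|v^k\|>\varepsilon$ is at most $1/((1-\rho)\varepsilon)$. This gives the stated count. □

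**Remark 2.11.** Consider the problem of minimizing $f(x)+g(Ax)$, where $f$ and $g$ are closed, proper and convex and a primal-dual solution exists. A primal-dual hybrid gradient step, with stepsizes $\tau$ and $s$, evaluates the resolvent of the Kuhn–Tucker operator in the metric

$$M=\begin{pmatrix}I/\tau&-A^\top\\-A&I/s\end{pmatrix};$$

see [9]. The condition number of $M$ is bounded if $\tau s\|A\|^2$ stays below a constant less than $1$ and $\tau/s$ stays in a compact subset of $(0,\infty)$. Within these limits, and with the restart test of Algorithm 1.2, the two stepsizes may be rebalanced by any rule at every restart. The primal-dual iterates $x^k$ of Algorithm 1.2 still converge.

## 3. Concluding Remarks

In finite dimensions, the projection of the hybrid method can be replaced by a test on the residual, by a geometric decrease of the parameters, or by a bound on the angle of the operator. In each case Theorem 2.2 does the work usually assigned to Fejér monotonicity or to an error bound. The same theorem removes the summability condition on the metrics from a restarted splitting method.

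Several questions are left open. The constants grow very quickly with $n$, and we have not tried to optimize them. The largest ratio $\rho$ for which all runs are bounded is not determined. Theorem 2.8 does not treat the borderline case $\sigma=\cos\varphi$, and we do not know whether its threshold persists for arbitrary variable parameters under the full criterion (1.3).

## References

[1] E. Asplund: A monotone convergence theorem for sequences of nonlinear mappings, Proceedings of Symposia in Pure Mathematics 18, Part 1 (1970) 1–9.

[2] H. Attouch, J. Bolte, B. F. Svaiter: Convergence of descent methods for semi-algebraic and tame problems, Mathematical Programming 137 (2013) 91–129.

[3] J.-B. Baillon, G. Haddad: Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones, Israel Journal of Mathematics 26 (1977) 137–150.

[4] H. H. Bauschke, P. L. Combettes: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edition, Springer, 2017.

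[5] P. L. Combettes, B. C. Vũ: Variable metric quasi-Fejér monotonicity, Nonlinear Analysis 78 (2013) 17–31.

[6] A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant: Rectifiability of self-contracted curves in the Euclidean space and applications, Journal of Geometric Analysis 25 (2015) 1211–1239.

[7] A. Daniilidis, R. Deville, E. Durand-Cartagena: Metric and geometric relaxations of self-contracted curves, Journal of Optimization Theory and Applications 182 (2019) 81–109.

[8] R. Gárciga Otero, A. N. Iusem, B. F. Svaiter: On the need for hybrid steps in hybrid proximal point methods, Operations Research Letters 29 (2001) 217–220.

[9] B. He, X. Yuan: Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective, SIAM Journal on Imaging Sciences 5 (2012) 119–149.

[10] C. Humes, P. J. S. Silva: Inexact proximal point algorithms and descent methods in optimization, Optimization and Engineering 6 (2005) 257–271.

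[11] D. Kim: Accelerated proximal point method for maximally monotone operators, Mathematical Programming 190 (2021) 57–87.

[12] B. K. Le, B. S. Mordukhovich, M. A. Théra: Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions, arXiv:2606.01536 (2026).

[13] F. Lieder: On the convergence rate of the Halpern-iteration, Optimization Letters 15 (2021) 405–418.

[14] H. Lu, J. Yang: Restarted Halpern PDHG for linear programming, arXiv:2407.16144 (2024).

[15] P. Manselli, C. Pucci: Maximum length of steepest descent curves for quasi-convex functions, Geometriae Dedicata 38 (1991) 211–227.

[16] L. A. Parente, P. A. Lotito, M. V. Solodov: A class of inexact variable metric proximal point algorithms, SIAM Journal on Optimization 19 (2008) 240–260.

[17] R. T. Rockafellar: Characterization of the subdifferentials of convex functions, Pacific Journal of Mathematics 17 (1966) 497–510.

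[18] R. T.,Rockafellar: Monotone operators and the proximal point algorithm, SIAM Journal on Control and Optimization 14 (1976) 877–898.

[19] M. V. Solodov, B. F. Svaiter: A hybrid projection-proximal point algorithm, Journal of Convex Analysis 6 (1999) 59–70.

[20] Y. Suzuki, S. Ono: Learning variable metrics for convergent proximal splitting algorithms, arXiv:2610.22204 (2026).

[21] A. Vasin et al.: On solving minimization and min-max problems by first-order methods with relative error in gradients, arXiv:2503.06628 (2025).

[22] G. Zames, P. L. Falb: Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM Journal on Control 6 (1968) 89–108.
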